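\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cF}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Extreme least singular values: a short proof]{Extreme least singular values of random row
submatrices:\\ a short proof for bounded-density entries with finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A_m\in\R^{N_m\times m}$, with $N_m/m\to\gamma>1$, have i.i.d.\ centered entries with a bounded
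density, and let $M_m(A_m)$ be the minimum of the least singular values of its $m\times m$ row
submatrices. For subgaussian entries, Yang, Wen and Shmalo proved that
\[
\frac1m\log M_m(A_m)\xrightarrow{\Pp}-\bigl(\gamma\log\gamma-(\gamma-1)\log(\gamma-1)\bigr),
\]
and that a fixed deviation has probability at most $Ce^{-c\sqrt m}$. We give a short elementary
proof, which needs finite variance in place of subgaussianity and yields the bound $e^{-cm}$ for
large $m$. It uses no local central limit theorem, no delocalization theorem, and no estimate of
the angles between random hyperplanes. Their place is taken by a birthday argument in the plane
and a recursion in the number of rows, obtained from Bonferroni's inequality.
\end{abstract}

\maketitle

\section{Introduction}

For $A\in\R^{N\times m}$ with $N\ge m$, write $A_I$ for the submatrix consisting of the rows with
indices in $I$. The quantity
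\[
M_m(A):=\min_{I\subset[N],\,|I|=m}\sigma_{\min}(A_I)
\]
measures how close some $m$ rows of $A$ come to being linearly dependent. Put
\[
h(\gamma):=\gamma\log\gamma-(\gamma-1)\log(\gamma-1)\qquad(\gamma>1).
\]
By Stirling's formula,
\begin{equation}\label{eq:stirling}
\binom{N_m}{m-r}=e^{h(\gamma)m+o(m)}
\qquad\text{if $N_m/m\to\gamma>1$ and $r$ is fixed.}
\end{equation}
If the square submatrices of a random matrix were independent, one would therefore expect
$M_m$ to be about $e^{-h(\gamma)m}$. The difficulty is to show that so small a value is attained
although the submatrices share most of their randomness.

For Gaussian matrices, Rademacher and Shu \cite{RS} showed that exponentially small values occur,
and Shmalo \cite{Shmalo} identified the exponent $-h(\gamma)$. H\"aggblom \cite{Haggblom} found the
polynomial correction in the Gaussian case with $N=2m-1$. Yang, Wen and Shmalo
\cite[Theorem~1.1]{YWS} obtained the exponent for all centered subgaussian laws with bounded
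density, with deviation probability $Ce^{-c\sqrt m}$. For the same laws, Wen, H\"aggblom and Yang
\cite{WHY} extended that method to submatrices with surplus rows; in the square case their argument
improves the deviation probability to $Ce^{-cm}$.

We give a short proof of the following statement. It contains \cite[Theorem~1.1]{YWS}, since
subgaussian variables have finite variance.

\begin{theorem}[Exponential rate]\label{thm:main}
Let $\xi$ be a centered real random variable with finite variance and a bounded Lebesgue density.
Suppose that the entries of $A_m\in\R^{N_m\times m}$ are independent copies of $\xi$ and that
$N_m/m\to\gamma>1$. For every $\varepsilon>0$ there is $c>0$, depending only on $\gamma$,
$\varepsilon$ and the law of $\xi$, such that
\begin{equation}\label{eq:main}
\Pp\left\{\left|\frac1m\log M_m(A_m)+h(\gamma)\right|>\varepsilon\right\}\le e^{-cm}
\end{equation}
for all sufficiently large $m$. In particular, $\frac1m\log M_m(A_m)\to-h(\gamma)$ in probability.
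\end{theorem}

This also answers the question in \cite[Section~7]{YWS} of whether the tail assumption can be
weakened.

\begin{remark}[Normalization]\label{rem:normalization}
The variance of $\xi$ is positive because $\xi$ has a density. Rescaling $\xi$ shifts
$\frac1m\log M_m(A_m)$ by a deterministic $O(1/m)$, which is absorbed by halving $\varepsilon$. So we
may assume that $\operatorname{Var}(\xi)=1$.
\end{remark}

\subsection*{Comparison with the earlier arguments}
The lower bound on $M_m$ is a union bound, which we reproduce from \cite{Shmalo,YWS}. For the upper
bound, both \cite{YWS} and \cite{WHY} fix a realization of most of the rows and show that the
hyperplanes they span are in good position. This takes the density-level Berry--Esseen theorem of
Bobkov and G\"otze \cite{BG} with a blocking argument, the delocalization theorem of Nguyen and Vu
\cite{NV}, an entropy count of overlapping row sets, exponential norm estimates, and a bound on
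the number of nearly parallel normals. A second-moment argument and an amplification step follow.

We prove nothing about the position of the hyperplanes, and need none of those five inputs. The
argument has three steps.
\begin{enumerate}[label=(\roman*),leftmargin=2.3em]
\item Modulo the span of \emph{any} $m-2$ linearly independent rows, two new rows are i.i.d.\ points
in a plane. By Cauchy--Schwarz, they lie in a common sector of width $t$ with probability at
least $ct$. The resulting square matrix is then within $t$ of being singular.
\item When this happens, each old row of that matrix is usually also close to the span of the
others. Of two different square submatrices, one has a row that the other lacks. Integrating over
that single row bounds the probability that both are nearly singular.
\item Let $p_n$ be the probability that $n$ rows contain no nearly singular square submatrix. Each
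estimate above integrates over at most one old row, so it can be made on this event at the price
of replacing $p_n$ by $p_{n-1}$. Bonferroni's inequality then gives $p_{n+2}\le(1-c)p_{n-1}$, and we
iterate.
\end{enumerate}

Several of the ideas have precedents. Testing fresh rows against the spans of old ones, and
bounding a union from below through pairwise intersections, go back in this problem to \cite{RS}.
Spending a linear number of rows on amplification is taken from \cite{YWS}. The inequality in (i)
is the usual birthday bound. Gregoratti and Maran \cite{GM} showed, by a different argument, that
i.i.d.\ rows always give $\Pp\{\sigma_{\min}\le t\}\ge ct$ for small $t$, with $c$ depending on the
dimension and the law. Relaxing an event in order to free one variable, as in (iii), is familiar
from the proofs of the local lemma and Janson's inequality \cite{AS}.

\subsection{Sharpness and phase retrieval}
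The same recursion determines the lower deviations on the exponential scale. In particular, the
bound in \eqref{eq:main} cannot be made superexponentially small.

\begin{corollary}[Lower deviations]\label{cor:sharp}
Under the assumptions of Theorem~\ref{thm:main}, for every $\varepsilon>0$,
\[
\Pp\{M_m(A_m)\le e^{-(h(\gamma)+\varepsilon)m}\}=e^{-\varepsilon m+o(m)}.
\]
\end{corollary}

The motivation in \cite{Haggblom,Shmalo,YWS} is the recovery of $\pm x\in\R^m$ from the absolute
values of the coordinates of $Ax$, which requires $N\ge2m-1$. Balan and Wang \cite{BW} measure the
stability of this problem by
\[
\omega(A):=\min_{J\subset[N],\ \rank(A_J)<m}\ \min_{\|x\|_2=1}\|A_{J^c}x\|_2 .
\]
The exponential base obtained in \cite{YWS} persists under finite variance.

\begin{corollary}[Almost-sure law and Balan--Wang base]\label{cor:phase}
Under the assumptions of Theorem~\ref{thm:main}, and for any coupling of the matrices $A_m$,
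$\frac1m\log M_m(A_m)\to-h(\gamma)$ almost surely. If $N_m=2m-1$, then $\omega(A_m)^{1/m}\to1/4$
almost surely.
\end{corollary}

Section~\ref{sec:prelim} fixes notation and states the one quoted result, a standard bound on the
densities of projections. Section~\ref{sec:geometry} contains two planar estimates.
Sections~\ref{sec:lower} and~\ref{sec:upper} treat the two tails, and Section~\ref{sec:conclusion}
deduces the statements above. For completeness, Appendix~\ref{app:density} proves the case of the
density bound that we use.

\section{Preliminaries and anti-concentration}\label{sec:prelim}

From now on $\operatorname{Var}(\xi)=1$ and $m\ge3$. Let $X_1,X_2,\dots$ be independent random
vectors in $\R^m$, called rows, whose coordinates are independent copies of $\xi$. Since $\xi$ has
a density, almost surely any $m$ rows are linearly independent. Let $\cF_i$ be the $\sigma$-field
generated by all rows except $X_i$, and $\cF_{i,j}$ the one generated by all rows except $X_i$ and
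$X_j$. The orthogonal projection onto a subspace $F$ is denoted by $P_F$.

For an $m$-set $I$ of indices, let $A_I$ be the matrix with rows $(X_i)_{i\in I}$, and put
\[
d_i(I):=\dist\bigl(X_i,\operatorname{span}\{X_j:j\in I\setminus\{i\}\}\bigr)\qquad(i\in I).
\]
The columns of $A_I^{-1}$ have norms $1/d_i(I)$. The operator norm of an $m\times m$ matrix lies
between its largest column norm and $\sqrt m$ times that number, so
\begin{equation}\label{eq:distances}
m^{-1/2}\min_{i\in I}d_i(I)\le\sigma_{\min}(A_I)\le\min_{i\in I}d_i(I).
\end{equation}

Like the earlier proofs, we use the following result of Rudelson and Vershynin
\cite[Theorem~1.1]{RV}.

\begin{theorem}[Densities of projections]\label{thm:RV}
If $X\in\R^m$ has independent coordinates with densities bounded by $K$, and $F$ is a subspace of
dimension $r$, then $P_FX$ has a density on $F$ bounded by $(CK)^r$, where $C$ is an absolute
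constant.
\end{theorem}

All we need is that there is $D$, depending only on the law of $\xi$, such that
\begin{equation}\label{eq:density}
P_FX_1\text{ has a density bounded by $D$ whenever }\dim F\in\{1,2\}.
\end{equation}
Given $\cF_i$, the distance $d_i(I)$ is the length of the projection of $X_i$ onto a fixed line.
Hence
\begin{equation}\label{eq:small-ball}
\Pp\{d_i(I)\le t\mid\cF_i\}\le2Dt\qquad(t>0).
\end{equation}

\section{Geometry of two rows in a plane}\label{sec:geometry}

With two rows left free, \eqref{eq:small-ball} can be reversed. Moreover, when one distance is
small, another is rarely much larger.

\begin{lemma}[Two free rows]\label{lem:plane}
Let $i,j$ be distinct elements of an $m$-set $I$. For $0<t\le1$ and $\lambda>0$,
\begin{align}
\Pp\{d_i(I)\le t\mid\cF_{i,j}\}&\ge t/60,\label{eq:birthday}\\
\Pp\{d_i(I)\le t,\ d_j(I)>\lambda t\mid\cF_{i,j}\}&\le6Dt/\lambda.\label{eq:balance}
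\end{align}
\end{lemma}

\begin{proof}
Condition on $\cF_{i,j}$, and let $F$ be the plane orthogonal to the $m-2$ rows indexed by
$I\setminus\{i,j\}$. Then $Y:=P_FX_i$ and $Z:=P_FX_j$ are i.i.d., with density at most $D$. The rows
are centered with identity covariance, so $\Ee\|Y\|_2^2=2$. If $\theta\in[0,\pi]$ is the angle
between $Y$ and $Z$, then
\[
d_i(I)=\|Y\|_2\sin\theta,\qquad d_j(I)=\|Z\|_2\sin\theta .
\]

By Markov's inequality, $Y$ lies in the disc of radius $2$ about the origin with probability at
least $1/2$. Cut this disc into $q:=\lceil4\pi/t\rceil\le15/t$ equal sectors $Q_1,\dots,Q_q$. By
Cauchy--Schwarz, $Y$ and $Z$ fall in the same sector with probability
\[
\sum_{\ell=1}^q\Pp\{Y\in Q_\ell\}^2\ge\frac1{4q}\ge\frac t{60}.
\]
In that case $\|Y\|_2\le2$ and $\theta\le t/2$, so $d_i(I)\le t$. This proves \eqref{eq:birthday}.

On the event in \eqref{eq:balance}, the point $Y$ is within $t$ of the line $\R Z$, and
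$\|Y\|_2\le\|Z\|_2/\lambda$. Given $Z$, this confines $Y$ to a rectangle of area
$4t\|Z\|_2/\lambda$. The probability is therefore at most
$4Dt\,\Ee\|Z\|_2/\lambda\le4\sqrt2\,Dt/\lambda\le6Dt/\lambda$.
\end{proof}

\section{Lower-tail estimate}\label{sec:lower}

We take $X_1,\dots,X_{N_m}$ as the rows of $A_m$.

\begin{proposition}[Union bound]\label{prop:lower}
For every $\tau>0$,
\[
\Pp\{M_m(A_m)\le\tau\}\le2Dm^{3/2}\binom{N_m}m\tau .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:distances}, the event forces $d_i(I)\le\sqrt m\,\tau$ for one of the
$m\binom{N_m}m$ pairs $(I,i)$. Apply \eqref{eq:small-ball} to each pair.
\end{proof}

\section{Upper-tail estimate}\label{sec:upper}

Fix a threshold $\tau>0$. For a finite set $J$ of indices, let
\[
B_J:=\{\sigma_{\min}(A_I)>\tau\text{ for every $m$-set }I\subset J\},
\qquad p_n:=\Pp(B_{[n]}).
\]
The event $B_J$ depends only on the rows indexed by $J$, shrinks as $J$ grows, and has probability
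$p_{|J|}$. We want to bound $p_{N_m}=\Pp\{M_m(A_m)>\tau\}$.

\begin{lemma}[Adding three rows]\label{lem:recursion}
For every $\beta>1$ there is $\delta_0=\delta_0(\beta,D)\in(0,1]$ with the following property. If
$n\ge\beta m$, $0<\delta\le\delta_0$ and $\tau\binom n{m-2}\ge\delta$, then
\[
p_{n+2}\le\Bigl(1-\frac\delta{120}\Bigr)p_{n-1}.
\]
\end{lemma}

\begin{proof}
Put $L:=\binom n{m-2}$ and $t:=\delta/L$, so that $t\le\min\{1,\tau\}$. Fix $\lambda=\lambda(D)$ so
large that $\sum_{k\ge1}6D/(\lambda k^2)\le1/240$. For each of the $L$ sets
$S=\{s_1<\dots<s_{m-2}\}\subset[n]$, write $S^+:=S\cup\{n+1,n+2\}$ and define
\[
E_S:=B_{[n]}\cap\{d_{n+1}(S^+)\le t\}\cap\bigcap_{k=1}^{m-2}\{d_{s_k}(S^+)\le\lambda k^2t\}.
\]
On $E_S$ we have $\sigma_{\min}(A_{S^+})\le t\le\tau$ by \eqref{eq:distances}, so
$E_S\subset B_{[n]}\setminus B_{[n+2]}$. Bonferroni's inequality gives
\begin{equation}\label{eq:bonferroni}
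p_n-p_{n+2}\ge\sum_S\Pp(E_S)-\sum_{S\ne T}\Pp(E_S\cap E_T).
\end{equation}

\emph{Single events.} Since $B_{[n]}\in\cF_{n+1,n+2}$, estimate \eqref{eq:birthday} gives
\[
\Pp\bigl(B_{[n]}\cap\{d_{n+1}(S^+)\le t\}\bigr)\ge\frac t{60}\,p_n .
\]
For each $k$, the event $B_{[n]}$ is contained in $B_{[n]\setminus\{s_k\}}$, which belongs to
$\cF_{n+1,s_k}$ and has probability $p_{n-1}$. So \eqref{eq:balance} gives
\[
\Pp\bigl(B_{[n]}\cap\{d_{n+1}(S^+)\le t,\ d_{s_k}(S^+)>\lambda k^2t\}\bigr)
\le\frac{6Dt}{\lambda k^2}\,p_{n-1}.
\]
Subtract these bounds, for all $k$, from the previous one, and sum over $S$. As $Lt=\delta$,
\begin{equation}\label{eq:singles}
\sum_S\Pp(E_S)\ge\frac\delta{60}\,p_n-\frac\delta{240}\,p_{n-1}.
\end{equation}

\emph{Pairs.} For $S\ne T$, let $k$ be the least index with $s_k\notin T$. Then
\[
E_S\cap E_T\subset B_{[n]\setminus\{s_k\}}\cap\{d_{n+1}(T^+)\le t\}
\cap\{d_{s_k}(S^+)\le\lambda k^2t\}.
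\]
The first two events on the right do not involve $X_{s_k}$, and the first does not involve
$X_{n+1}$. Applying \eqref{eq:small-ball} to $X_{s_k}$ and then to $X_{n+1}$, we get
\[
\Pp(E_S\cap E_T)\le(2D\lambda k^2t)(2Dt)\,p_{n-1}.
\]
For given $S$ and $k$, the set $T$ must contain $s_1,\dots,s_{k-1}$, so the number of choices for
$T$ is at most
\[
L\prod_{\ell=0}^{k-2}\frac{m-2-\ell}{n-\ell}\le L\beta^{1-k}.
\]
Consequently
\begin{equation}\label{eq:pairs}
\sum_{S\ne T}\Pp(E_S\cap E_T)\le C_1\delta^2p_{n-1},
\qquad\text{where }C_1:=4D^2\lambda\sum_{k\ge1}k^2\beta^{1-k}<\infty .
\end{equation}

Take $\delta_0:=\min\{1,1/(240C_1)\}$. Inserting \eqref{eq:singles} and \eqref{eq:pairs} into
\eqref{eq:bonferroni}, and using $p_n\le p_{n-1}$, we obtain
\[
p_{n+2}\le\Bigl(1-\frac\delta{60}\Bigr)p_n+\frac\delta{120}\,p_{n-1}
\le\Bigl(1-\frac\delta{120}\Bigr)p_{n-1}.\qedhere
\]
\end{proof}

\begin{proposition}[The scale is attained]\label{prop:upper}
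For every $\varepsilon>0$ there is $c=c(\gamma,\varepsilon,D)>0$ such that, for all sufficiently
large $m$,
\[
\Pp\{M_m(A_m)>e^{-(h(\gamma)-\varepsilon)m}\}\le e^{-cm}.
\]
\end{proposition}

\begin{proof}
Let $\tau:=e^{-(h(\gamma)-\varepsilon)m}$. Choose $\beta\in(1,\gamma)$ with
$h(\beta)>h(\gamma)-\varepsilon$, and put $n_0:=\lceil\beta m\rceil$. By \eqref{eq:stirling}, for
large $m$ and every $n\ge n_0$,
\[
\tau\binom n{m-2}\ge\tau\binom{n_0}{m-2}\ge1 .
\]
Lemma~\ref{lem:recursion}, applied with $\delta=\delta_0$ and $n=n_0+1,n_0+4,n_0+7,\dots$, yields
\[
p_{N_m}\le\Bigl(1-\frac{\delta_0}{120}\Bigr)^{\lfloor(N_m-n_0)/3\rfloor}.
\]
The claim follows because $(N_m-n_0)/m\to\gamma-\beta>0$.
\end{proof}

\section{Conclusion and applications}\label{sec:conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Normalize as in Remark~\ref{rem:normalization}. Proposition~\ref{prop:lower} and
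\eqref{eq:stirling} show that $M_m(A_m)\le e^{-(h(\gamma)+\varepsilon)m}$ with probability at most
$e^{-\varepsilon m+o(m)}$. Adding the bound of Proposition~\ref{prop:upper} and decreasing $c$
gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
After normalization, the probability in question is $1-p_{N_m}$ for a threshold
$\tau=e^{-(h(\gamma)+\varepsilon)m+O(1)}$. Proposition~\ref{prop:lower} gives the upper bound. For
large $m$, Lemma~\ref{lem:recursion} applies with $\beta=(1+\gamma)/2$, $n=N_m-2$ and
$\delta=\tau\binom n{m-2}=e^{-\varepsilon m+o(m)}$. Since $p_{n-1}\le1$, it gives
$1-p_{N_m}\ge\delta/120$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
The bound \eqref{eq:main} is summable in $m$, so the first claim follows from the Borel--Cantelli
lemma. For the second we use the reduction in \cite{Haggblom,Shmalo,YWS}. If $N_m=2m-1$, then
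almost surely the sets $J$ with $\rank((A_m)_J)<m$ are exactly those with $|J^c|\ge m$. Deleting
rows cannot increase $\|(A_m)_{J^c}x\|_2$, so $\omega(A_m)=M_m(A_m)$. Finally, $h(2)=\log4$.
\end{proof}

\section{Further questions}

We have treated only square submatrices, and we do not recover the surplus-row laws of \cite{WHY}.
With $r$ extra rows, step (i) suggests placing $r+2$ new rows in one sector, but step (ii) would
then have to free several old rows at once. It would be interesting to know whether this gives
those laws under finite variance.

We also make no claim about the exact polynomial factor. For Gaussian entries and $N=2m-1$, the
order of $M_m$ is $m^{-1/2}\binom Nm^{-1}$ \cite{Haggblom}. Does the same hold for every law and
every aspect ratio allowed in Theorem~\ref{thm:main}?

\appendix

\section{Projections onto lines and planes}\label{app:density}

We prove \eqref{eq:density} directly, so that the paper depends only on textbook facts. A reader
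who accepts Theorem~\ref{thm:RV} can skip this. The Fourier method and the two cases are those of
\cite{RV}. In place of the Brascamp--Lieb inequality used there, we use the standard device of
averaging over bases.

Let $\psi(s):=|\Ee e^{\mathrm is\xi}|$. Since $\operatorname{Var}(\xi)=1$, we have
$\psi(s)\le e^{-s^2/4}$ on some interval $|s|\le s_0$ with $s_0>0$. Since $\xi$ has a bounded
density, $\rho:=\sup_{|s|\ge s_0}\psi(s)<1$, and $\psi\in L^2$ by Plancherel's theorem. Hence
\begin{equation}\label{eq:psi}
\int_\R\psi^p\le\sqrt{4\pi/p}+\rho^{p-2}\int_\R\psi^2\le\frac{C_2}{\sqrt p}\qquad(p\ge2),
\end{equation}
where $C_2$ depends only on the law of $\xi$.

Let $r=\dim F$; we treat $r=1$ first and then $r=2$. Identify $F$ isometrically with $\R^r$ and
write $P_FX_1=\sum_i\xi_iw_i$, where $w_i:=P_Fe_i$ and zero vectors are omitted. Put
$a_i:=\|w_i\|_2$. The matrix $\sum_iw_iw_i^{\mathsf T}$ is the identity, so $\sum_ia_i^2=r$.

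Suppose that $a_i^2>1/2$ for some $i$. Given $(\xi_j)_{j\ne i}$, the component of $P_FX_1$ along
$w_i$ has density at most $\sqrt2K$, where $K$ bounds the density of $\xi$. This suffices if $r=1$.
If $r=2$, the component orthogonal to $w_i$ is a function of $(\xi_j)_{j\ne i}$, and its density is
bounded by the case $r=1$. The joint density is at most the product of the two bounds.

Now suppose that $a_i^2\le1/2$ for all $i$. For an $r$-set $J$ let
$\Delta_J:=|\det(w_i)_{i\in J}|\le\prod_{i\in J}a_i$. Then $\sum_{J\ni i}\Delta_J^2=a_i^2$. For $r=2$
this is the identity $\sum_j\langle v,w_j\rangle^2=\|v\|_2^2$, with $v$ the rotation of $w_i$ by a
right angle. Summing over $i$ gives $\sum_J\Delta_J^2=1$. Put
$g_i(s):=\psi(\langle w_i,s\rangle)^{1/a_i^2}$ for $s\in\R^r$, and let $J$ range over the sets with
$\Delta_J>0$. By the weighted AM--GM inequality,
\[
\bigl|\Ee e^{\mathrm i\langle s,P_FX_1\rangle}\bigr|
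=\prod_ig_i(s)^{a_i^2}
=\prod_J\Bigl(\prod_{i\in J}g_i(s)\Bigr)^{\Delta_J^2}
\le\sum_J\Delta_J^2\prod_{i\in J}g_i(s).
\]
Integrate the $J$th term in the variables $(\langle w_i,s\rangle)_{i\in J}$, using \eqref{eq:psi}.
The integral of the right-hand side over $\R^r$ is at most
\[
C_2^r\sum_J\Delta_J\prod_{i\in J}a_i\le C_2^r\sum_J\prod_{i\in J}a_i^2\le(C_2r)^r .
\]
Fourier inversion now gives \eqref{eq:density}.\qed

\end{document}
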